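# Exploiting Imitators in the Lowest Unique Positive Integer Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how often one strategic player can win the lowest unique positive integer (LUPI) game against a crowd that copies past winners. The crowd is Poisson with mean $n$. It chooses each of $K$ numbers in proportion to its past wins plus a positive initial attraction, without similarity weighting. We let first the horizon and then $n$ tend to infinity. If $K\ge 2n/\ln n$, a player with one ticket can win a fraction $(W(n)+o(1))/n$ of the rounds and no more, where $W(n)\sim\ln n$ is Lambert's function. She attains this by always choosing 1, a strategy that wins almost every round against mean-based learners such as fictitious players. A fixed number $m$ of tickets on distinct numbers multiplies the value by $m$. The answer changes completely if two tickets may be put on the same number, where they cannot win. If $K/n\to\kappa>0$ and the horizon is known, two such tickets win a positive fraction of all rounds, and the fraction tends to one as $\kappa$ grows. Our construction for this last result needs an extremely long horizon.

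JEL CLASSIFICATION: C72, C73, D83, L83.

KEYWORDS: Imitation; Learning; Manipulation; Poisson game; Stochastic approximation; Lottery.

## 1 Introduction

People who copy success are predictable. Moreover, anyone who succeeds becomes one of their role models, and can use that position to steer them. It is therefore natural to ask how much a population of imitators stands to lose to a single agent who understands how it learns.

We study this question in the LUPI game, in which the prize goes to whoever picks the lowest number that nobody else picks. Mohlin, Östling and Wang (2012, 2020) explain play in a Swedish LUPI lottery by *global proportional imitation* (GPI), under which numbers are chosen in proportion to their accumulated wins. In footnote 2 of the 2012 paper they note that LUPI resembles rock-paper-scissors, where imitators are easy prey, but suggest that its size makes exploitation very difficult in practice. We have found no attempt to quantify this. We do so for the basic version of their model, with a Poisson crowd of mean $n$ and no similarity window. Throughout, the horizon tends to infinity before $n$ does.

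Two benchmarks frame the answer. Against a crowd that plays the equilibrium, a ticket wins with probability at most $1/n$. Against a crowd that learns from its own payoffs in a mean-based way, a player who always chooses 1 wins almost every round, because the crowd abandons a number on which it can never win (Proposition 1).

Imitators do not abandon that number, since they copy her wins. If on average $x$ of them join her, she wins with probability $e^{-x}$. Imitation then settles where $x=ne^{-x}$, that is, at $x=W(n)$. She wins about $\ln n$ times her fair share.

Our first main result is that, with at least $2n/\ln n$ numbers available, no strategy does asymptotically better, however adaptive it is (Proposition 2). This is not a statement about rest points. The crowd spreads over roughly $n/\ln n$ numbers, and a disturbance at one number passes to all higher ones. The player might hope to build a wave and collect where it breaks. We bound every disturbance that she can sustain. The result extends to syndicates with up to $\exp((\ln n)^{1/4})$ tickets, provided that the tickets are on distinct numbers.

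Our second main result is that this proviso is essential. Two tickets on one number cannot win, but they stop the number from winning and hence from being copied. When $K$ is proportional to $n$ and the horizon is known and long enough, a player can use this to empty almost the whole strategy space and then harvest it from the top down. Her share jumps from order $(\ln n)/n$ to a constant (Proposition 3).

The closest work on imitation is Duersch, Oechssler and Schipper (2012). They show that imitate-the-best can be beaten without bound in a finite symmetric two-player game exactly when relative payoffs contain a generalized rock-paper-scissors matrix. Schipper (2009) compares imitators with myopic optimizers in Cournot oligopoly. These papers concern imitation of the previous round. We treat a large population with cumulative memory and determine the size of the gain.

A second literature studies optimal play against a learner who responds to her own payoffs. The value of stubbornness goes back to Fudenberg and Levine (1989). Braverman, Mao, Schneider and Weinberg (2018) and Deng, Schneider and Sivan (2019) show that an optimizer can do better still against mean-based learners by first preparing them and then cashing in. Our two-ticket strategy has this general shape. Against the replicator dynamic, Assos, Dagan and Daskalakis (2024) solve the optimizer's problem in two-player zero-sum games, and Overman (2026) shows that it is NP-hard already in rank-one games. These results do not cover our crowd, which also responds to the optimizer's successes.

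The Poisson equilibrium of LUPI is due to Östling, Wang, Chou and Camerer (2011). Pigolotti, Bernhardsson, Juul, Galster and Vivo (2012) describe its shape for large $n$ and observe that empirical play in large lowest unique bid auctions leaves room for exploitation. We use the equilibrium recursion from these papers as a reference path. Scarsini, Solan and Vieille (2010) discuss bidders who knock out their rivals' numbers within a single auction. Our stochastic approximation follows Benaïm (1999) and Benaïm, Hofbauer and Sorin (2005), and our comparison argument is in the spirit of Angeli and Sontag (2003). We use no stability or convergence result for the undisturbed game.

## 2 The LUPI Game with a Strategic Player

In each round a Poisson number of crowd members, with mean $n$, choose independently from $\{1,\dots,K\}$ according to a common mixed strategy $p$. The *state* is $x=np$, which lies in $X=\{x\ge0:\sum_kx_k=n\}$. The numbers of crowd tickets on $1,\dots,K$ are independent Poisson variables with means $x_1,\dots,x_K$.

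One further player places at most $m$ tickets. Her action $S$ is the multiset of their numbers. Number $k$ carries exactly one ticket in total with probability

$$
\phi_k^S(x)=\begin{cases}x_ke^{-x_k}&\text{if she has no ticket on }k,\\ e^{-x_k}&\text{if she has one,}\\ 0&\text{if she has more.}\end{cases}
$$

Let $Q_k^S=\prod_{j<k}(1-\phi_j^S)$ be the probability that no number below $k$ wins. Then $k$ wins with probability $Q_k^S\phi_k^S$. The round is *decided*, meaning that somebody wins, with probability $P^S=1-Q_{K+1}^S$. If she has a single ticket on $k$, it wins with probability $Q_k^Se^{-x_k}$.

### 2.1 Imitation

Each number has an attraction $A_k$, which is initially positive. The crowd plays $p_k=A_k/\sum_jA_j$. After a decided round the attraction of the winning number rises by one, whoever won. This is GPI with the proportional choice rule, no similarity window and no background reinforcement.

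The strategic player's *share* is the expected fraction of the first $T$ rounds that she wins. Her strategy may be random and may depend on $T$, the attractions and the entire history. Let $V_T^m$ be the supremum of her share when her tickets must be on distinct numbers, and $\hat V_T^m$ the supremum without this restriction. The two coincide for $m=1$. The *stubborn strategy* plays $\{1,\dots,m\}$ in every round.

Lambert's function is defined by $W(r)e^{W(r)}=r$. Thus $e^{-W(r)}=W(r)/r$ and $W(r)\sim\ln r$.

### 2.2 A Benchmark

Suppose for a moment that the crowd learns from payoffs. Let $u_k$ be the sum, over past rounds, of the probabilities with which an extra crowd ticket on $k$ would have won. Following Braverman et al. (2018), call the crowd *mean-based* if there is $\gamma=\gamma(T)\to0$ such that $p_j\le\gamma$ whenever $u_j<\max_ku_k-\gamma T$. Fictitious play and suitably tuned multiplicative weights are examples.

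**Proposition 1** *Fix $n$ and $K\ge2$. Against a mean-based crowd, the share from always choosing 1 tends to one as $T\to\infty$.*

**Proof.** We have $u_1=0$ throughout. In each round she loses with probability $1-e^{-x_1}$, and $u_2$ rises by $(1-e^{-x_1})e^{-x_2}\ge e^{-n}(1-e^{-x_1})$. Once her losing probabilities sum to more than $e^n\gamma T$, we therefore have $x_1\le n\gamma$ in all later rounds. She loses at most $e^n\gamma T+1+n\gamma T$ rounds in expectation. Q.E.D.

## 3 Tickets on Distinct Numbers

We return to imitation. In this section $S$ is a set with at most $m$ elements, $1\le m\le\sqrt n$, $K\ge2n/\ln n$, and $n$ exceeds an absolute constant. Put

$$
h=\ln\ln n,\qquad M=mh^{11}(h+\ln m)^3,\qquad U(r)=mh^5\ln^2r .
$$

Then $M\le n^{0.6}$ and $\ln M\le2(h+\ln m)$. For $r\ge M$ it follows that $r\ge mh^{10}\ln^3r$, and hence

$$
\frac{U(r)^2}{r}\le m\ln r,\qquad \frac{U(r)}r\le\frac1{h^5\ln r}. \tag{1}
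$$

The letter $C$ denotes absolute constants. Terms $o(1)$ vanish as $n\to\infty$, uniformly in $m$ and $K$.

We often use the following *barrier principle*. Let $v$ be bounded and absolutely continuous on $(-\infty,0]$, with $\dot v\le f(v)$ almost everywhere for a continuous $f$. If $f$ is negative at all points above $b$ in the closure of the range of $v$, then $v\le b$. Otherwise $v$ would grow without bound in backward time. The same holds with the inequalities reversed.

### 3.1 Stochastic Approximation

Let $a$ be the total initial attraction and $x(s)$ the state after $s$ decided rounds. If $k$ is the next winning number and $e_k$ is the $k$th unit vector, then

$$
x(s+1)-x(s)=\frac{ne_k-x(s)}{a+s+1}.
$$

Given the past, $k$ has distribution $\sum_S\lambda_SQ_k^S\phi_k^S/P^S$, where $\lambda_S$ is the probability that the next decided round is played with action $S$. On the time scale $t=\sum_{i\le s}1/(a+i)$, the associated dynamic is

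$$
\dot x_k=\sum_S\lambda_S(t)\,\frac n{P^S(x)}\,Q_k^S(x)\phi_k^S(x)-x_k . \tag{2}
$$

A *solution* of (2) may use any measurable probability weights $\lambda(t)$. Each $P^S$ is positive on $X$, so the vector fields are smooth.

Call a nonempty compact set $\Omega\subseteq X$ *persistent* if it has the following two properties.

(i) Every point of $\Omega$ is the endpoint of a solution on $(-\infty,0]$ that stays in $\Omega$.

(ii) For each $k$, if $nQ_k^S\ge100$ on $\Omega$ for all $S$, then $x_k\ge1/4$ on $\Omega$.

Fix a class of strategies. Say that a property of $x(s)$ holds *eventually* if the probability that it holds for all $s\ge s_0$ tends to one as $s_0\to\infty$, uniformly over the class.

**Lemma 1** *For any nonempty class of strategies there is a persistent set $\Omega$ such that every neighborhood of $\Omega$ eventually contains $x(s)$. If the class consists of the stubborn strategy, the solutions in (i) can be taken to use only its action.*

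**Proof.** Consider the closed sets all of whose neighborhoods eventually contain $x(s)$. By compactness, their intersection $\Omega$ is nonempty and is itself such a set.

(i) Consider a time interval of fixed length that starts at decided round $s$. By Doob's inequality and Gronwall's lemma, the process stays within $\varepsilon$ of the solution with the same starting point and weights, except with probability $O(1/s)$. The constant does not depend on the strategy. Since $s$ grows exponentially in $t$, these probabilities are summable over the intervals $[i,i+2]$.

Let $\Omega'$ be the set of endpoints of solutions on $[-1,0]$ that stay in $\Omega$. The solutions on $[-1,0]$ form a compact set, by the Arzelà–Ascoli theorem and weak compactness of the weights. Hence $\Omega'$ is closed, and a solution that stays near enough to $\Omega$ ends near $\Omega'$. Every neighborhood of $\Omega'$ therefore eventually contains $x(s)$, so $\Omega\subseteq\Omega'$. Iterating gives (i). For the stubborn strategy, use only its action throughout this argument.

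(ii) Eventually $nQ_k^S\ge90$ for all $S$. While this holds, the next winner is $k$ with probability at least $(90/n)\min\{x_k,1\}e^{-x_k}$. This is at least a constant times $1/s$, so $A_k\to\infty$ in probability, uniformly over strategies. When $x_k\le1$ it is at least $33A_k/(a+s)$.

Consider the block $2^i\le s\le2^{i+1}$, where $2^i\ge a$, and let $A$ be the value of $A_k$ at its start. Total attraction at most doubles in the block, so $x_k$ can fall by at most half. Until $x_k$ exceeds 1, each decided round reinforces $k$ with probability at least $11A/2^i$. Compare with a binomial variable and apply Chebyshev's inequality. Except with probability $O(1/A)$, either $x_k$ exceeds 1 in the block or $A_k$ at least quadruples. In both cases

$$
x_k(2^{i+1})\ge\min\{2x_k(2^i),1/2\}.
$$

As long as this inequality holds, $A_k$ has a geometrically growing lower bound. The failure probabilities from a late block onwards thus have an arbitrarily small sum. Without failures, $x_k(2^i)\ge1/2$ after a bounded number of blocks. So eventually $x_k\ge1/4$, and (ii) follows from the minimality of $\Omega$. Q.E.D.

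### 3.2 A Cascade

In (2), higher numbers affect lower ones only through the factor $n/P^S$. Replacing this factor by a constant $N$ gives the *cascade with input $N$*,

$$
\dot y_k=N\sum_S\lambda_S(t)\,Q_k^S(y)\phi_k^S(y)-y_k . \tag{3}
$$

Define $r_1=N$ and $r_{k+1}=r_k-\ln r_k$. Without the strategic player, (3) has a rest point with $y_k=\ln r_k$ and $NQ_k=r_k$, as long as $r_k>1$. The next lemma says that she cannot move $NQ_k$ far from this value. It is proved in Appendix A.

**Lemma 2** *Let $n\le N\le2n$ and $r_{l+1}\ge M$. Suppose $y:(-\infty,0]\to[2,\infty)^l$ is a bounded solution of the first $l$ equations of (3). Then for all $k\le l+1$, all $S$ and all $t$,*

$$
|NQ_k^S(y(t))-r_k|\le U(r_k).
$$

For the rest of Section 3, $r_k$ denotes the sequence with $N=n$. Let $\ell$ be the largest index with $r_{\ell+1}\ge M$. Then $r_{\ell+1}<2M$ and

$$
(n-2M)/\ln n\le\ell\le2n/\ln n\le K .
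$$

The upper bound on $\ell$ follows by counting separately the steps above and below $n^{0.9}$.

We also need a bound on undecided rounds. Put $\ell'=\lceil(n-n^{0.7})/\ln n\rceil$, so that $\ell'\le\ell-m$. Suppose that $\ell'$ numbers outside $S$ have $x_k\ge2$ and that their total mass is at most $\alpha n$, for a fixed $\alpha\in(0,1]$. The function $xe^{-x}$ is convex and decreasing on $[2,\infty)$, so Jensen's inequality gives

$$
1-P^S\le\exp\big(-\alpha ne^{-\alpha n/\ell'}\big)\le\exp\big(-(1-o(1))\,\alpha n^{1-\alpha}\big). \tag{4}
$$

In particular, $\alpha=1$ gives $P^S\ge1/2$.

**Lemma 3** *On any persistent set, and for all $S$:*

*(a) $x_k\ge W(r_k-U(r_k))$ for $k\le\ell$;*

*(b) $n/P^S\le n+21M$;*

*(c) $nQ_k^S\le r_k+21M+2U(r_k)$ for $k\le\ell+1$.*

**Proof.** We trap solutions of (2) between two cascades. The key fact is that $Q_k^S$ is increasing in $x_1,\dots,x_{k-1}$ when these are at least 1.

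*The lower cascade.* We claim that for every solution $x$ on $(-\infty,0]$ in $\Omega$ there is a solution $y$ of (3), with input $n$ and the same weights, such that $2\le y_k\le x_k$ for $k\le\ell$.

Suppose this is known for the coordinates below $k$. Lemma 2 gives $nQ_k^S(x)\ge nQ_k^S(y)\ge r_k-U(r_k)\ge100$. By (i) this holds on all of $\Omega$, so (ii) gives $x_k\ge1/4$. Also $\dot x_k\ge100\min\{x_k,1\}e^{-x_k}-x_k$, which is positive on $[1/4,2]$. Hence $x_k\ge2$.

The scalar equation for $y_k$ has the constant 2 as a subsolution and $x_k$ as a supersolution. Start it from 2 at time $-i$ and let $i\to\infty$. This yields a solution between the two and proves the claim. Since $\dot y_k\ge(r_k-U(r_k))e^{-y_k}-y_k$, the barrier principle gives (a).

*The upper cascade.* Let $N=n+\Lambda$ be the maximum of $n/P^S$ over $\Omega$ and all $S$. By (a) and (4), $N\le2n$. For the cascade with input $N$, each $x_k$ is in turn a subsolution, and the constant $N$ is a supersolution. So there is a solution $y^+$ with $x_k\le y_k^+\le N$ for $k\le\ell$. Let $r_k^+\ge r_k$ be its reference sequence. Lemma 2 gives

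$$
\frac n{P^S}Q_k^S(x)\le r_k^++U(r_k^+),\qquad k\le\ell+1. \tag{5}
$$

*Closing the loop.* We have $n/P^S-n=nQ_{K+1}^S/P^S$ and $Q^S_{K+1}\le Q^S_{\ell+1}$. So (5) implies $\Lambda\le r_{\ell+1}^++U(r_{\ell+1}^+)$.

The differences $d_k=r_k^+-r_k$ satisfy $d_1=\Lambda$ and $d_{k+1}=d_k-\ln(1+d_k/r_k)$. They are nonnegative and nonincreasing. With $d=d_{\ell+1}$ we get

$$
\sum_{j\le\ell}\ln(1+d/r_j)\le\Lambda-d\le2M+U(2M+d). \tag{6}
$$

The left side is at least $\ell d/(2n)$ and the right side is at most $3n^{0.6}$. Hence $d\le n^{2/3}$.

Now keep only the terms with $r_j\ge n^{2/3}$. For these, $1/r_j\ge(1-o(1))\ln(r_j/r_{j+1})/\ln n$, so $\sum1/r_j\ge1/4$. By (1) and (6),

$$
d/8\le2M+(2M+d)/100 .
$$

Thus $d\le18M$, and (6) gives $\Lambda\le21M$. This is (b). Part (c) follows from (5), since $r_k^+\le r_k+21M\le22r_k$ and $U(22r_k)\le2U(r_k)$. Q.E.D.

### 3.3 The Value of Exploitation

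These lemmas yield our first main result.

**Proposition 2** *Let $K\ge2n/\ln n$ and $1\le m\le\sqrt n$, and take any positive initial attractions. As $n\to\infty$:*

*(a) The lower limit in $T$ of the stubborn strategy's share is at least $m(W(n)-o(1))/n$.*

*(b) We have*

$$
\limsup_{T\to\infty}\,nV_T^m\le m\,(W(n)+o(1))+Cm(\ln\ln n)^{11}(\ln m+\ln\ln n)^3 .
$$

*(c) If $m$ is fixed, the last term in (b) can be dropped.*

*Thus the long-run value is $(mW(n)+o(1))/n$ for fixed $m$. It is $(1+o(1))\,m(\ln n)/n$ whenever $m\le\exp((\ln n)^{1/4})$. In both cases the stubborn strategy attains it.*

**Proof.** Since $P^S$ is bounded away from zero on $X$, the number of decided rounds tends to infinity in probability, uniformly over strategies. Winning probabilities are continuous in $x$. It therefore suffices to bound them on the sets given by Lemma 1.

(a) Let $N=n+21M$. Along solutions in the stubborn strategy's set, $\dot x_k\le Ne^{-x_k}-x_k$ for $k\le m$. Hence $x_k\le W(N)$ and $e^{-x_k}\ge W(n)/N$. She wins if the crowd misses one of the numbers $1,\dots,m$. This has probability at least

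$$
1-\Big(1-\frac{W(n)}N\Big)^m\ge\frac{mW(n)}N\Big(1-\frac{mW(n)}N\Big)=\frac{m(W(n)-o(1))}n .
$$

(b) Take the class of all strategies. For $k\le\ell$, Lemma 3 and (1) give

$$
nQ_k^Se^{-x_k}\le\big(r_k+21M+2U(r_k)\big)\frac{W(r_k)}{r_k-U(r_k)}\le W(r_k)\Big(1+C\,\frac{M+U(r_k)}{r_k}\Big).
$$

If $r_k\ge n^{2/3}$, this is at most $W(n)+o(1)$. If $r_k<n^{2/3}$, it is at most $\frac23\ln n+C\ln M$, because $(\ln r)/r$ is decreasing. All her tickets above $\ell$ together win with probability at most $Q_{\ell+1}^S\le CM/n$. Adding up and using $m\ln M\le M$ gives (b).

(c) For fixed $m$ we have $M=o(\ln n)$. Each of the three cases then bounds a ticket's winning probability by $(W(n)+o(1))/n$.

Finally, $M=o(m\ln n)$ when $m\le\exp((\ln n)^{1/4})$, which gives the last statement. Q.E.D.

The proof shows more than a bound on averages. For fixed $m$, there is eventually no round in which any ticket has a better chance than $(W(n)+o(1))/n$.

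## 4 Two Tickets on the Same Number

A single ticket on an unpopular low number wins and so advertises that number. Two tickets suppress it. The crowd rediscovers a suppressed number quickly, but the delay grows without bound with the length of the suppression. The player can spend this delay suppressing the next number, and so on. Define

$$
v(\kappa)=\sup_{\theta>0}\ \frac{\ln(1+\theta)}\theta\,\big(1-e^{-\kappa\theta}\big).
$$

**Proposition 3** *Let $K/n\to\kappa\in(0,\infty)$, and take any positive initial attractions. Then*

$$
v(\kappa)\le\liminf_{n\to\infty}\liminf_{T\to\infty}\hat V_T^2\le\limsup_{n\to\infty}\limsup_{T\to\infty}\hat V_T^2\le\min\{1,\ \kappa\ln(1+2/\kappa)\}.
$$

*Both bounds tend to one as $\kappa\to\infty$, and both are asymptotic to $\kappa\ln(1/\kappa)$ as $\kappa\to0$.*

**Proof.** *Upper bound.* Let $w_k$ count her wins on $k$, and put $\mu=n/(a+T)$. Then $x_k\ge\mu w_k$, so a ticket on $k$ wins with probability at most $e^{-\mu w_k}$. Hence $\sum_ke^{\mu w_k}$ rises by at most $2(e^\mu-1)$ per round in expectation. At the horizon its expectation is at most $K+2T(e^\mu-1)$, which tends to $K+2n$. Jensen's inequality gives $\limsup_T\hat V_T^2\le(K/n)\ln(1+2n/K)$.

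*Lower bound.* Fix $\theta>0$ and a large $n$. Let $J=K-\lceil2n/\ln n\rceil$. Call the numbers $1,\dots,J$ *low* and the others *high*. We first construct a finite schedule of actions for (2), and then pass to the stochastic process. Along with $x$ we track the ratio $R$ of all rounds to decided rounds, whose dynamic is

$$
\dot R=1/P^S-R .
$$

The schedule has three phases.

1. *Emptying.* For $j=1,\dots,J$, put one ticket on $K$ for one unit of time, and then both tickets on $j$ for time $t_j$.
2. *Settling.* Put one ticket on each high number in turn for one unit of time. Then abstain for time $t_*$.
3. *Harvesting.* Put one ticket on $J,J-1,\dots,1$ in turn, each for time $\theta/n$.

*Phase 1.* Let $c_1$ and $c_2$ denote positive constants that depend only on $n$ and $K$. From any state, one ticket on $k$ for a unit of time leaves $x_k\ge c_1$, because then $Q_k^Se^{-x_k}\ge(1-1/e)^Ke^{-n}$.

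While both tickets are on $j$, we have $\dot x_j=-x_j$. The mass outside $j$ starts at $c_1$ or more and does not fall. Hence $P^S\ge c_2$ throughout the schedule, and also when she abstains before it. In particular (2) is smooth near the path, and we may start from $R\le1/c_2$, a bound that is preserved.

A number without a ticket satisfies $\dot x_i\le(n/c_2)x_i$. Given $\delta>0$, choose $t_J,t_{J-1},\dots,t_1$ in this order so that

$$
ne^{-t_j}\exp\Big(\frac n{c_2}\sum_{i>j}(1+t_i)\Big)\le\delta .
$$

Then, from any initial state, phase 1 ends with $x_j\le\delta$ for every low $j$.

We analyze the other two phases as if $\delta=0$. The estimates will be uniform over the state at the end of phase 1, and the durations of these phases will not depend on $\delta$. By continuous dependence on initial conditions, the conclusions then hold up to an arbitrarily small error for some $\delta>0$.

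*Phase 2.* The low numbers stay empty, so the dynamic is that of the game with only the high numbers. When she starts to abstain, every high coordinate is at least $c_1e^{-K}$. Let $\Omega$ be the $\omega$-limit set, under abstention, of this compact set of states. It is invariant and attracts these states uniformly.

The set $\Omega$ is persistent in the game with the high numbers and $m=1$. Property (i) follows from invariance. Under the hypothesis of (ii), after a fixed time we have $\dot x_k\ge x_k$ whenever $x_k\le1$. At that time $x_k$ is uniformly positive, since $\dot x_k\ge-x_k$. So $x_k\ge1$ on $\Omega$.

By Lemma 3, we can choose $t_*$ so that phase 2 ends with $R\le1+o(1)$ and with $x_k\ge W(M/2)$ for the first $\ell$ high numbers.

*Phase 3.* This phase lasts $J\theta/n\to\kappa\theta$ units of time. Since $W(M/2)\to\infty$ and $\dot x_k\ge-x_k$, those $\ell$ high numbers keep $x_k\ge2$. By (4), $P^S\ge1/2$.

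When she visits $j$, all numbers below $j$ are empty. So $x_j$ starts from zero and satisfies $\dot x_j=ne^{-x_j}/P^S-x_j$. It follows that $x_j\le2\theta$ during the visit, and that

$$
\frac d{dt}e^{x_j}\ge n-2\theta e^{2\theta}.
$$

The visit therefore ends with $x_j\ge\ln(1+\theta)-o(1)$. All wins on $j$ during the visit are hers, and the schedule continues for a further time $(j-1)\theta/n$. Her wins, as a fraction of all rounds decided by the end of the schedule, are thus at least

$$
\frac1n\sum_{j=1}^J\big(\ln(1+\theta)-o(1)\big)e^{-(j-1)\theta/n}\ \longrightarrow\ \frac{\ln(1+\theta)}\theta\big(1-e^{-\kappa\theta}\big). \tag{7}
$$

For any fixed $\varepsilon>0$, from time $\varepsilon$ of this phase onwards the visited numbers hold a fraction of the total mass that is bounded below independently of $n$. So (4) applies with some $\alpha<1$ and gives $P^S=1-o(1)$. Since $\varepsilon$ is arbitrary, the schedule ends with $R\le1+o(1)$.

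*The stochastic process.* Fix $\eta>0$, and take $n$ so large that the schedule ends with $R\le1+\eta/2$. Let $\Theta$ be its total duration. Given $T$, she abstains until $\lfloor e^{-\Theta}T/(1+\eta)\rfloor$ rounds have been decided. She then follows the schedule on the time scale of Section 3.1.

As $T\to\infty$, the process follows (2) over this bounded interval with probability tending to one, by the estimate in the proof of Lemma 1. The waiting times between decided rounds are geometric, with means $1/P^S$ that are bounded near the path. So the ratio of all rounds to decided rounds also follows its dynamic. With probability tending to one, the schedule ends within $T$ rounds, of which asymptotically $T/(1+\eta)$ are decided. The lower bound now follows from (7), since $\eta$ and $\theta$ are arbitrary.

For the last statement, take $\theta=\kappa^{-1/2}$ as $\kappa\to\infty$. As $\kappa\to0$, take $\theta=\varepsilon/\kappa$ and then let $\varepsilon\to0$. Q.E.D.

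The durations $t_j$ increase geometrically as $j$ falls, and time is logarithmic in the number of rounds. The horizon used by this construction is therefore at least doubly exponential in $K$. The construction also relies on the player knowing the horizon, and on the absence of a floor under the choice probabilities.

## 5 Concluding Discussion

Copying winners protects a large LUPI crowd in a way that mean-based learning does not. A stubborn player takes almost all prizes from mean-based learners. From imitators she takes only about $\ln n$ times her fair share, and with one ticket no plan does asymptotically better. The protection comes from the fact that her own wins draw the crowd to her. It fails, over very long horizons, once she can make a number lose without winning on it.

For a sense of scale, the Swedish lottery had $n\approx53{,}783$ and $K=99{,}999$. At these values $W(n)\approx8.7$ and $v(K/n)>0.58$. This only illustrates the formulas. Our results are asymptotic, and they say nothing about a horizon of 49 days.

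Three questions remain open. We do not know whether stubbornness stays asymptotically optimal for much larger syndicates. We do not know the exact value between the bounds of Proposition 3. And we have not treated similarity windows, under which a blocked number is also reinforced by the wins of its neighbors.

## Appendix A: Proof of Lemma 2

The idea is to control cumulative deviations of mass, which obey a maximum principle, and to absorb the nonlinear terms in a weighted sum of squares. Write

$$
\tau_j=\ln r_j,\qquad \xi_j=y_j-\tau_j,\qquad D_k=-\sum_{j<k}\xi_j,\qquad q_k^S=NQ_k^S(y).
$$

For $j\le l+1$ we have $\ln M\le\tau_j\le\ln(2n)$. So $\tau_j$ is large and $\ln\tau_j\le h+o(1)$. Put

$$
B=mh^3,\qquad b(\tau)=B\tau(2h-\ln\tau),\qquad b_j=b(\tau_j).
$$

On this range $b$ is increasing and concave, with $b'\le2Bh$, $b\le2Bh\tau$ and $b-\tau b'=B\tau$.

We prove by induction on $k\le l+1$ that, at all times and for all $S$,

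$$
|q_k^S-r_k|\le U(r_k)\quad\text{and}\quad|D_k|\le b_k . \tag{8}
$$

For $k=1$ both left sides vanish. Assume (8) for all $j<k$. The constants below do not depend on $k$.

**Step 1: Single numbers.** Let $j<k$. Write $q_j^S=(1+\epsilon_j^S)r_j$, so that $|\epsilon_j^S|\le U(r_j)/r_j\le1/10$. Since $y_j\ge2$,

$$
0.9\,r_je^{-y_j}-y_j\le\dot y_j\le y_j(1.1\,r_je^{-y_j}-1).
$$

The barrier principle gives $W(0.9r_j)\le y_j\le\ln(1.1r_j)$. Therefore

$$
\xi_j\le1,\qquad e^{-\xi_j}\le2\tau_j,\qquad|\xi_j|\le2h,\qquad\tau_j/2\le y_j\le2\tau_j .
$$

Let $\beta_j=\xi_j(1-e^{-\xi_j})$. These bounds imply $\xi_j^2/2\le\beta_j\le2\tau_j\xi_j^2$.

**Step 2: A sum of squares.** Put $\omega_j=\sqrt{r_k/r_j}\le1$. Since $\ln^2r/\sqrt r$ is decreasing for large $r$, we have $\omega_j\tau_j^2\le\tau_k^2$ and $\omega_j\tau_j\le\tau_k$. Define

$$
H=\sum_{j<k}\omega_j\xi_j^2,\qquad G^S=\sum_{j<k,\ j\notin S}\omega_j\tau_j\beta_j,\qquad G=\sum_S\lambda_SG^S .
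$$

Consider the drift of $y_j$ under action $S$, and write $\epsilon=\epsilon_j^S$. If $j\notin S$, the drift is $y_j((1+\epsilon)e^{-\xi_j}-1)$. Its product with $\xi_j$ is $y_j(-\beta_j+\epsilon(\xi_j-\beta_j))$. We have

$$
|\epsilon(\xi_j-\beta_j)|\le\xi_j^2/5+5\epsilon^2/4+\beta_j/10\le\beta_j/2+2\epsilon^2,
$$

so the product is at most $-\tau_j\beta_j/4+4\tau_j\epsilon^2$. If $j\in S$, the drift is $(1+\epsilon)e^{-\xi_j}-y_j$, and its product with $\xi_j$ is at most $6h\tau_j$.

Since $\tau_j=r_j-r_{j+1}$, comparison with an integral and (1) give

$$
\sum_{j<k}\tau_j\frac{U(r_j)^2}{r_j^2}\le\int_{r_k}^\infty\frac{U(r)^2}{r^2}\,dr\le C\frac{U(r_k)^2}{r_k}\le Cm\tau_k .
$$

Altogether,

$$
\dot H\le-G/2+Cmh\tau_k . \tag{9}
$$

Also $G^S\ge(\tau_k/2)(H-4mh^2)$ for every $S$. The barrier principle therefore yields

$$
H\le Cmh^2 . \tag{10}
$$

**Step 3: Expansion of $q_k^S$.** Let $g(y)=\ln(1-ye^{-y})$, so that $r_k=N\exp\sum_{j<k}g(\tau_j)$. We have $g'(y)=(y-1)/(e^y-y)$, and $0\le-g''(y)\le Cye^{-y}$ for $y\ge2$. Put $z_j=g'(\tau_j)=(\tau_j-1)/r_{j+1}$, which increases with $j$. By Taylor's formula,

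$$
0\le g(\tau_j)+z_j\xi_j-g(y_j)\le C\frac{\tau_j}{r_j}\big(e^{-\xi_j}-1+\xi_j\big)\le C\frac{\tau_j}{r_j}\beta_j .
$$

For $j\in S$, each of $\ln(1-e^{-y_j})$, $g(\tau_j)$ and $z_j\xi_j$ is $O(h\tau_j/r_j)$, by Step 1. Consequently

$$
r_k\ln(q_k^S/r_k)=I-F^S+O(mh\tau_k),\qquad I=r_k\sum_{j<k}z_j\xi_j, \tag{11}
$$

where $F^S$ collects the Taylor remainders for $j\notin S$ and satisfies

$$
0\le F^S\le C\sum_{j<k,\ j\notin S}\omega_j^2\tau_j\beta_j\le C_1\min\{G^S,\ \tau_k^2H\} \tag{12}
$$

for an absolute constant $C_1$.

**Step 4: The linear term.** We have $\xi_j=D_j-D_{j+1}$ and $r_kz_{k-1}=\tau_{k-1}-1$. Summation by parts, with $z_0=0$, gives

$$
I=-(\tau_{k-1}-1)D_k+Y,\qquad Y=r_k\sum_{j<k}(z_j-z_{j-1})D_j .
$$

The coefficients in $Y$ are nonnegative. Replace $D_j$ by $b_j$ and sum by parts again to get

$$
|Y|\le(\tau_{k-1}-1)b_k+r_k\sum_{j<k}z_j(b_j-b_{j+1}).
$$

By concavity, $b_j-b_{j+1}\le b'(\tau_k)(\tau_j-\tau_{j+1})$. Since $g'$ is decreasing,

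$$
r_k\sum_{j<k}z_j(\tau_j-\tau_{j+1})\le r_k\int_{\tau_k}^\infty g'=-r_kg(\tau_k)\le\tau_k+\tau_k^2/r_k .
$$

Using $\tau_kb'(\tau_k)=b_k-B\tau_k$, $b'\le2Bh$ and $r_k\ge4h\tau_k$, we obtain

$$
|Y|\le\tau_{k-1}b_k-B\tau_k/2 . \tag{13}
$$

We also have the crude bound $|D_k|\le b_{k-1}+2h$. Thus $|I|\le Cmh^4\tau_k^2$. By (10), (11) and (12),

$$
|r_k\ln(q_k^S/r_k)|\le Cmh^4\tau_k^2\le U(r_k)/2 .
$$

This proves the first part of (8). Exponentiating, and using (1) for the second-order term, we also get

$$
q_k^S-r_k=I-F^S+O(mh\tau_k). \tag{14}
$$

**Step 5: The cumulative deviation.** Sum (3) over $j<k$. Since $\sum_{j<k}Q_j^S\phi_j^S=1-Q_k^S$ and $\sum_{j<k}\tau_j=N-r_k$, the result is

$$
\dot D_k=\sum_S\lambda_Sq_k^S-r_k-D_k .
$$

With $F=\sum_S\lambda_SF^S$, equation (14) turns this into

$$
\dot D_k=-\tau_{k-1}D_k+Y-F+O(mh\tau_k).
$$

Since $F\ge0$ and $B=mh^3$, (13) gives $\dot D_k\le-\tau_{k-1}(D_k-b_k)$. Hence $D_k\le b_k$.

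For the lower bound, (9) and (12) give $F\le-2C_1\dot H+Cmh\tau_k$. Put $Z=D_k-2C_1H$. By (10) and (13),

$$
\dot Z\ge-\tau_{k-1}Z-|Y|-Cmh^2\tau_k\ge-\tau_{k-1}(Z+b_k).
$$

The barrier principle gives $Z\ge-b_k$, and so $D_k\ge-b_k$. This proves the second part of (8) and completes the induction. Q.E.D.
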